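# How closely must evidential cooperators agree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *evidential cooperation in large worlds* (ECL), agents who cannot communicate each compute a compromise and carry out their own part of it. Their models of the situation will differ. I ask how closely the models must agree for the combined outcome to be nearly coalitionally stable.

I study additively separable bargaining games with $n\ge2$ players, with payoffs measured from a worst-case baseline. All players follow one rule. Each knows their own options exactly and everyone else's up to a factor $e^{\varepsilon}$. Let $c(n,\varepsilon)$ be the worst-case factor by which a coalition can improve on the outcome, under the best rule. I show that $c(n,\varepsilon)=1+\Theta(\sqrt{n\varepsilon})$ for $0<\varepsilon\le 1/n$. An explicit rule attains this rate by maximizing sums of utility functions with random weights. In contrast, a rule that is Pareto optimal and individually rational under correct models guarantees no finite factor.

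For each fixed $\varepsilon>0$, I show that $c(n,\varepsilon)=n^{1/2+o(1)}$. I also give bounds independent of $n$ when values are linear in few causes, or when errors are independent of types.

## 1 Introduction

ECL proposes that causally disconnected civilizations can trade, because a decision to help others is evidence that similar agents make the same decision (Oesterheld 2017). Treutlein (2023) models this as a bargaining problem. He argues that a compromise should be *coalitionally stable*: no group should be able to do better for all its members by leaving. He proves that stable outcomes exist when utilities are additively separable.

Existence leaves open whether the players can reach such an outcome. In ordinary bargaining, the parties sign one document that says who does what. In ECL, each party writes its own version, based on its own estimate of the game. What happens is assembled from one line of each version.

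Treutlein notes that the Nash bargaining solution (NBS) is continuous in the game, and he lists the effect of differing models on gains from trade as an open problem. I ask a question about all possible compromise rules: **how much agreement between the models does stability require?**

### 1.1 Summary

Throughout, utilities are additively separable and measured from a baseline that makes all contributions nonnegative. Each of $n\ge 2$ players knows their own feasible set, and knows the others' up to a factor $e^\varepsilon$. The *price of disagreement* $c(n,\varepsilon)$ is the best approximation to stability that a common rule can guarantee.

#### 1.1.1 Small errors

For $0<\varepsilon\le1/n$, I show that
$$1+10^{-4}\sqrt{n\varepsilon}\;\le\; c(n,\varepsilon)\;\le\;\exp\left(4\sqrt{n\varepsilon}+2n\varepsilon\right).$$
So the price tends to $1$ if and only if $n\varepsilon\to0$. The lower bound uses only single players and the grand coalition. Protecting all other coalitions therefore raises the loss by at most a constant factor.

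The rule behind the upper bound deliberately gives up some efficiency. Rules that are exactly Pareto optimal and individually rational, such as the NBS, can leave a player with nothing under arbitrarily small errors.

#### 1.1.2 Large errors

For fixed $\varepsilon>0$, the price is $n^{1/2+o(1)}$. If players know nothing about each other's options, it is $\Theta(n)$. Rough knowledge thus halves the exponent, and no fixed level of accuracy lowers it further.

#### 1.1.3 Bounds independent of the number of players

If all utility functions are nonnegative linear combinations of $d$ causes, the upper bound holds with $3d$ in place of $n$. If players are populations that all have the same distribution of models, a factor $e^{2\varepsilon}$ is achievable.

### 1.2 Outline

- Section 2 lists my assumptions, and Section 3 defines the model.
- Sections 4 and 5 treat small and large errors.
- Section 6 gives the bounds that are independent of $n$, and drops the assumption that players know their own options.
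- Section 7 lists what remains open.

### 1.3 Related work

The games and the notion of core are from Treutlein (2023). I know of no earlier bound on the price of disagreement.

The closest work on robust stability is by Kumabe and Yoshida (2024), who construct Lipschitz selections from approximate cores of matching and spanning tree games with transferable utility. Murray et al. (2020) compute market equilibria under uncertain preferences. In both cases, one allocator chooses the whole outcome. Cummings et al. (2016) let players implement their own parts of a convex program, but a fully informed coordinator broadcasts common prices.

Papadimitriou and Yannakakis (1993) and Goldberg and Pastink (2014) study linear programs and Nash equilibria when agents cannot communicate and see only their own data. Juba et al. (2011) study compression between parties whose priors agree up to a factor.

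I borrow several techniques. Lemma 7 combines the price argument that places Lindahl equilibria in the core (Foley 1970) with the logarithmic change of variables used for linear exchange markets (Nenakov and Primak 1983; Jain 2007). The distribution of weights is an exponential mechanism (McSherry and Talwar 2007), similar to that of Hardt and Talwar (2010). Averaging best responses to random objectives is familiar from the Steiner point and from Kalai and Vempala (2005). Section 5 hides a set among decoys, as Dobzinski, Nisan and Oren (2014) do, and uses the proportional fairness of the Nash product, as Fain, Goel and Munagala (2016) do.

## 2 Preliminaries

I make the following assumptions.

1. There is a known finite set of players. In ECL, a player stands for a *type*, which may comprise many civilizations.
2. Players maximize expected utility, and each utility is a sum of contributions by the individual players.
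3. All players follow the same rule and know the error bound $\varepsilon$. I do not model the evidential reasoning that leads them to follow it.
4. Errors are worst-case and may differ between players, except in Section 6.2.
5. Errors and losses are fractions of the payoff above the baseline defined in Section 3.2. They are not fractions of the gains from trade.

Inequalities between vectors are coordinatewise, $e_j$ is the $j$-th unit vector, and $t^+=\max\{t,0\}$. The *comprehensive hull* of a set in $\mathbb R^d_{\ge0}$ consists of the nonnegative vectors that lie below one of its points.

## 3 Bargaining with different models

### 3.1 Example

**Example 1.** Alice and Bob each have one unit of resources, worth $1$ to its owner. Alice can instead use hers to produce $s$ for Bob, and Bob can use his to produce $t$ for Alice. If they give away fractions $a$ and $b$ and keep the rest, their payoffs are
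$$(1-a+tb,\;1-b+sa).$$
Individual rationality requires $tb\ge a$ and $sa\ge b$.

In truth, $s=t=1$. Both players follow a Pareto optimal and individually rational rule.

Alice believes that $(s,t)=(1,e^{\varepsilon})$. In her model, raising $a$ and $b$ equally is a Pareto improvement, so $\max\{a,b\}=1$. Since $a\ge b$, she gives away everything.

Bob believes that $(s,t)=(e^{-\varepsilon},1)$. In his model, $b\ge a\ge e^\varepsilon b$, so he gives away nothing.

The outcome is $(0,2)$, however small $\varepsilon>0$ is. The players nearly agree on the payoffs that their rule should deliver, but they disagree on who delivers them. Continuity of the payoffs does not help.

### 3.2 Formal setup

A *feasible set* is a nonempty compact convex subset of $\mathbb R^d_{\ge0}$ that equals its comprehensive hull. Let $N=\{1,\dots,n\}$ with $n\ge2$.

**Definition 2 (Game).** A *game* is a tuple $F=(F_i)_{i\in N}$ of feasible sets in $\mathbb R^n_{\ge0}$ whose sum contains a strictly positive vector. Player $i$ chooses an action $x_i\in F_i$, and the payoff vector is $\sum_i x_i$.

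**Definition 3 (Stability).** Let $c\ge1$. A vector $X\in\mathbb R^n_{\ge0}$ is *$c$-stable* in $F$ if there is no nonempty coalition $P\subseteq N$ with a vector $y\in\sum_{i\in P}F_i$ such that $y_j>cX_j$ for all $j\in P$.

The feasible $1$-stable vectors form the *core*. Raising coordinates of $X$ preserves $c$-stability.

These are Treutlein's cores after a change of origin. His $A$-core assumes that an outsider $i$ contributes $A_{i,j}$ to coalition member $j$. He proves that it is nonempty when $A_{i,j}$ is the least contribution of $i$ to $j$ in any Pareto optimal strategy of any coalition containing $i$.

Given such a game, replace each $F_i$ by the comprehensive hull of $(F_i-A_i)\cap\mathbb R^n_{\ge0}$. This keeps every coalition's Pareto optimal strategies, so the $A$-core becomes the core above. Taking $A_{i,j}=\min_{y\in F_i}y_j$ gives the $\alpha$-core instead. Definition 2 adds only that each player can receive something above the baseline.

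Two tuples of feasible sets are *$\varepsilon$-close* if $e^{-\varepsilon}F_i\subseteq F_i'\subseteq e^\varepsilon F_i$ for all $i$. For instance, this holds if they come from the same actions and all contributions agree up to a factor $e^\varepsilon$.

**Definition 4 (Price of disagreement).** A *rule* $\varphi$ assigns an action $\varphi_i(F)\in F_i$ to each player in each game. An *$\varepsilon$-scenario* consists of a true game $F$ and models $F^1,\dots,F^n$, where $F^i$ is $\varepsilon$-close to $F$ and $F^i_i=F_i$. Its *outcome* is
$$X=\sum_{i\in N}\varphi_i(F^i).$$
The rule *guarantees* $c$ if the outcome of every $\varepsilon$-scenario is $c$-stable in the true game. The *price of disagreement* $c(n,\varepsilon)$ is the infimum of the $c\ge1$ that some rule guarantees.

Rules may depend on $n$ and $\varepsilon$, and they need not be symmetric or continuous. Randomized rules add nothing, even with shared randomness: replacing each action by its mean preserves expected payoffs. The price is nondecreasing in $\varepsilon$.

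### 3.3 Observations

Call $X$ *individually rational* if $X_i\ge\max_{y\in F_i}y_i$ for all $i$.

**Proposition 5.**

(i) *Let $\varepsilon>0$. A rule whose outcome is Pareto optimal and individually rational whenever all models are correct guarantees no finite $c$.*

(ii) *Among rules in which $\varphi_i(F)$ depends only on $F_i$, the best guarantee lies between $(n-1)/2$ and $n$.*

*Proof.* Call player $i$ *isolated* if $F_i=\operatorname{conv}\{0,e_i\}$. For (i), add $n-2$ isolated players to Example 1.

For (ii), let each player average $n$ actions, one best for each recipient. Everyone then receives at least $1/n$ of their largest feasible payoff, so the outcome is $n$-stable.

Conversely, consider the action of each player $i$ in the set $\operatorname{conv}(\{0\}\cup\{e_j:j\ne i\})$. These actions give away at most $n$ in total. So some two players give each other at most $2/(n-1)$ in total. Make all other players isolated. The pair could obtain $1$ each. ∎

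## 4 Small errors

**Theorem 6.** *For all $n\ge2$ and $\varepsilon>0$,*
$$c(n,\varepsilon)\le\exp\left(4\sqrt{n\varepsilon}+2n\varepsilon\right).$$
*If $\varepsilon\le1/n$, then $c(n,\varepsilon)\ge1+10^{-4}\sqrt{n\varepsilon}$. The lower bound holds even if only single players and the grand coalition may block, and at most one player has a wrong model.*

For the upper bound, I first find a convex set of stable payoffs. I then show how players with different models can nearly reach such a set.

### 4.1 A convex set of stable payoffs

For strictly positive weights $\lambda$, write
$$h_i(\lambda)=\max_{y\in F_i}\lambda\cdot y,\qquad H(\lambda)=\sum_{i\in N} h_i(\lambda).$$
For $w\in\mathbb R^n_{>0}$, define $R(w)$ by $R_j(w)=h_j(w)/w_j$. At weights $w$, the payoff $R_j(w)$ has the same value as the most that $j$ can produce. Let $K(F)$ be the closure of
$$\{X: X\ge R(w)\text{ for some }w\in\mathbb R^n_{>0}\}.$$

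**Lemma 7.** *For every game $F$:*

(i) *$K(F)$ is convex, and each of its points is $1$-stable.*

(ii) *$\inf_{X\in K(F)}\lambda\cdot X\le H(\lambda)$ for all $\lambda\in\mathbb R^n_{>0}$.*

(iii) *If $F'$ is $\varepsilon$-close to $F$, then $e^\varepsilon K(F)\subseteq K(F')$.*

*Proof.* Substituting $w_l=e^{z_l}$ gives $R_j=\max_{y\in F_j}\sum_l y_le^{z_l-z_j}$. This is convex in $z$, because $y\ge0$. So the pairs $(X,z)$ with $X\ge R(e^z)$ form a convex set, and $K(F)$ is the closure of its projection.

If $X\ge R(w)$ and $y\in\sum_{i\in P}F_i$, then
$$\sum_{j\in P}w_jy_j\le w\cdot y\le\sum_{i\in P}h_i(w)\le\sum_{j\in P}w_jX_j.$$
Hence $P$ cannot block. Being blocked is an open condition, so stability extends to the closure. This proves (i).

Part (ii) follows from $\lambda\cdot R(\lambda)=H(\lambda)$. Part (iii) follows from $R'(w)\le e^\varepsilon R(w)$. ∎

### 4.2 Random weights

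The next step works in any dimension $d$, which will be useful in Section 6.1.

A *target problem* $(F,K)$ consists of

- feasible sets $F_1,\dots,F_n\subseteq\mathbb R^d_{\ge0}$ whose sum contains a strictly positive vector $u$;
- a nonempty, closed, convex and upward closed set $K\subseteq\mathbb R^d_{\ge0}$ such that
$$k(\lambda):=\min_{X\in K}\lambda\cdot X\le H(\lambda)\qquad\text{for all }\lambda\in\mathbb R^d_{>0}.$$

Two target problems are $\varepsilon$-close if their feasible sets are, and if $e^\varepsilon K\subseteq K'$ and $e^\varepsilon K'\subseteq K$. Then $H$ and $H'$ agree up to a factor $e^\varepsilon$, and so do $k$ and $k'$. Scenarios and outcomes are defined as before.

A finite convex function on an open convex set is locally Lipschitz and differentiable almost everywhere (Rockafellar 1970). This applies to $h_i$ and $-k$. Where the gradients exist, $\nabla h_i(\lambda)$ is the maximizer of $\lambda\cdot y$ in $F_i$, and $\nabla k(\lambda)$ is the minimizer of $\lambda\cdot X$ in $K$.

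**Definition 8 (Random weights rule).** Fix $\delta>0$, and put $\theta=e^{-\delta}$ and $G=H-\theta k$. Let $\lambda\in\mathbb R^d_{>0}$ have density proportional to $e^{-G(\lambda)}$. Player $i$ plays
$$\varphi_i(F,K)=\mathbb E[\nabla h_i(\lambda)]\in F_i.$$

The density exists because $G(\lambda)\ge(1-\theta)\lambda\cdot u$. In words, each player draws weights according to their own model and maximizes the weighted sum of utility functions.

**Theorem 9.** *In every $\varepsilon$-scenario of target problems with true problem $(F,K)$, the outcome $X$ of the random weights rule satisfies*
$$\exp\left(\delta+2d\varepsilon+\frac{4d\varepsilon}{\delta}\right)X\in K.$$
*Moreover, $K$ intersects $\sum_iF_i$.*

*Proof.* First, I show that the outcome $X^*=\mathbb E[\nabla H(\lambda)]$ under correct models nearly reaches $K$.

Fix all coordinates of $\lambda$ except $\lambda_j$, and regard $G$ as a function of $\lambda_j$. For $0<s<T$,
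$$\int_s^T(\partial_jH-\theta\,\partial_jk)\,e^{-G}\,d\lambda_j=e^{-G(s)}-e^{-G(T)}\ge-e^{-G(T)}.$$
Both partial derivatives are nonnegative, $\partial_jH$ is bounded, and $e^{-G(T)}\to0$ as $T\to\infty$. Let $s\to0$ and $T\to\infty$, applying monotone convergence to each term. Integrating over the other coordinates gives
$$X^*\ge\theta\,\mathbb E[\nabla k(\lambda)].$$
In particular, $\nabla k(\lambda)$ is integrable. It takes values in the closed convex set $K$, so its mean lies in $K$. Since $K$ is upward closed,
$$e^\delta X^*\in K.\tag{1}$$
Letting $\delta\to0$ and using compactness of $\sum_iF_i$ proves the last claim of the theorem.

Second, I bound the effect of a wrong model. Let $G'$ belong to an $\varepsilon$-close problem. With $t=k/H\in[0,1]$,
$$\frac{G'}{G}\le\frac{e^\varepsilon-\theta e^{-\varepsilon}t}{1-\theta t}\le\frac{e^\varepsilon-\theta e^{-\varepsilon}}{1-\theta}=\frac{\sinh(\delta/2+\varepsilon)}{\sinh(\delta/2)}=:\rho,$$
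since the second expression increases in $t$. By symmetry, $G'\ge G/\rho$. Concavity of $\log\sinh$ gives
$$\log\rho\le\varepsilon\coth(\delta/2)\le\varepsilon(1+2/\delta).\tag{2}$$

Suppose that $G'$ comes from the model of player $i$. That model contains the true $F_i$, so the player uses the true $\nabla h_i$. This function is nonnegative and homogeneous of degree $0$, while $G$ is homogeneous of degree $1$. Rescaling $\lambda$ therefore gives
$$\frac{\int\nabla h_i\,e^{-G'}}{\int e^{-G'}}\ge\frac{\int\nabla h_i\,e^{-\rho G}}{\int e^{-G/\rho}}=\rho^{-2d}\,\varphi_i(F,K).$$
Summing over players yields $X\ge\rho^{-2d}X^*$. The result follows from (1) and (2). ∎

*Proof of the upper bound in Theorem 6.* By Lemma 7, $(F,K(F))$ is a target problem with $d=n$, and $\varepsilon$-close games give $\varepsilon$-close problems. Apply Theorem 9 with $\delta=2\sqrt{n\varepsilon}$. If $cX\in K(F)$, then $cX$ is $1$-stable, so $X$ is $c$-stable. ∎

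Explicitly, the weights have density proportional to
$$\exp\Big(-\sum_{i}h_i(\lambda)+e^{-2\sqrt{n\varepsilon}}\inf_{w>0}\sum_{i}\frac{\lambda_i}{w_i}h_i(w)\Big).$$
This rule treats players symmetrically and needs no tie-breaking convention. It is also invariant to rescaling utility functions, which only changes the variables $\lambda$ and $w$ linearly.

### 4.3 The lower bound

Consider a hub that can trade with many small partners. Each partner knows the hub's feasible set up to $\varepsilon$, but this determines the terms of their own trade only up to about $n\varepsilon$. Suppose a rule phases in trade as the terms vary over a range of width $\gamma$. It then loses about $\gamma$ through inefficient trade, and about $n\varepsilon/\gamma$ through mismatched actions. The proof shows that every rule faces this tradeoff.

*Proof of the lower bound in Theorem 6.* Label the hub $0$ and the partners $1,\dots,m$, where $m=n-1$. Sums over $j$ run over the partners. Set
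$$L=\lceil(n\varepsilon)^{-1/2}\rceil,\qquad\gamma=\frac1{50L},\qquad\eta=\frac{2\gamma}L,\qquad\beta=\frac\gamma{100}.$$
Then $\eta\le n\varepsilon\le2m\varepsilon$. Since $n\varepsilon\le1$, we also have $L\le2(n\varepsilon)^{-1/2}$, and so $\beta\ge10^{-4}\sqrt{n\varepsilon}$.

For $r\in\{0,\eta,\dots,L\eta\}^m$, define the game $F(r)$ by
$$F_j=\operatorname{conv}\{0,e_j,(1-\gamma)e_0\},\qquad F_0(r)=\{x\ge0:C_r(x)\le2m\},$$
where
$$C_r(x)=x_0+\sum_j\big(x_j-r_j\min\{x_j,1\}\big).$$
Thus $r_j\in[0,2\gamma]$ is a discount on the first unit that the hub gives to $j$.

The function $C_r$ is convex and increasing, with $C_r(0)=0$. If $r$ and $r'$ differ by $\eta$ in one coordinate and $x\in F_0(r)$, then
$$C_{r'}(e^{-\varepsilon}x)\le e^{-\varepsilon}(2m+\eta)\le2m.$$
So $F(r)$ and $F(r')$ are $\varepsilon$-close.

Suppose that a rule guarantees $1+\beta$. Raising its actions preserves the guarantee. We may therefore assume that in $F(r)$ the hub plays some $x=x(r)$ with $C_r(x)=2m$, and that partner $j$ plays $(1-y_j)e_j+y_j(1-\gamma)e_0$ for some $y_j=y_j(r)\in[0,1]$. Put
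$$t_j=x_j-y_j,\qquad\sigma_j=r_j\min\{x_j,1\}-\gamma y_j\le2\gamma.$$
Under correct models, the payoffs are
$$X_j=1+t_j,\qquad X_0=2m-\sum_jt_j+\sum_j\sigma_j.$$
Their total is $3m+\sum_j\sigma_j\le4m$.

*Single players.* Stability requires $X_j\ge1-\beta$ and $X_0\ge2m(1-\beta)$. Hence
$$t_j+\beta\ge0,\qquad\sum_j(t_j+\beta)\le(2\gamma+3\beta)m.\tag{3}$$

*The grand coalition.* Consider the following alternative. Let $y_j'=1$ if $r_j>\gamma$, and $y_j'=0$ otherwise. Let
$$x_j'=y_j'+(t_j+\beta)+\beta X_j\ge y_j'.$$
The hub can afford this, since $\sum_jx_j'\le(1+2\gamma+7\beta)m\le2m$. It keeps the remainder.

Partner $j$ now receives $(1+\beta)X_j+\beta$. The hub receives at least
$$2m-\sum_j(t_j+\beta+\beta X_j)+\sum_j(r_j-\gamma)^+.$$
This must be at most $(1+\beta)X_0$, or the grand coalition blocks. Rearranging,
$$\sum_j\big((r_j-\gamma)^+-\sigma_j\big)\le\beta m+\beta\Big(X_0+\sum_jX_j\Big)\le5\beta m.$$
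Also, $\sigma_j\le r_jx_j-\gamma y_j\le(r_j-\gamma)y_j+2\gamma(t_j+\beta)$. Using (3) and $\gamma\le1/50$, we get
$$\sum_j\big((r_j-\gamma)^+-(r_j-\gamma)y_j\big)\le\big(5\beta+2\gamma(2\gamma+3\beta)\big)m\le\frac{\gamma m}6.\tag{4}$$
Each summand on the left is nonnegative. It equals $\gamma y_j$ if $r_j=0$, and $\gamma(1-y_j)$ if $r_j=2\gamma$.

*One wrong model.* Let the true game be $F(r)$, with $r_j<2\gamma$. Let partner $j$ hold the model $F(r+\eta e_j)$, and let everyone else be correct. Then $j$ receives $1+x_j(r)-y_j(r+\eta e_j)$, which must be at least $1-\beta$. So
$$t_j(r)+\beta\ge y_j(r+\eta e_j)-y_j(r).\tag{5}$$

*Averaging.* Draw the $r_j$ independently. With probability $1/3$ each, let $r_j$ be $0$, be $2\gamma$, or be uniform on $\{0,\eta,\dots,(L-1)\eta\}$. Define
$$f_l=\frac1m\sum_j\mathbb E[\,y_j(r)\mid r_j=l\eta\,].$$
Taking expectations in (4) gives $\frac\gamma3(f_0+1-f_L)\le\frac\gamma6$. Hence $f_L-f_0\ge\frac12$.

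Since $t_j+\beta\ge0$, we can bound its expectation from below using only the third case. By (5) and independence,
$$\frac1m\sum_j\mathbb E[t_j+\beta]\ge\frac1{3L}\sum_{l=0}^{L-1}(f_{l+1}-f_l)\ge\frac1{6L}.$$
But (3) bounds the left side by $2\gamma+3\beta<1/(6L)$. This is a contradiction. ∎

## 5 Large errors

If the number of value systems is vast, an accuracy of $1/n$ is out of reach. The next result determines the exponent of the price at any fixed accuracy.

**Theorem 10.** *For all $n\ge3$ and $\varepsilon>0$,*
$$\frac{\min\{\varepsilon,1\}}{600}\sqrt n\;\le\; c(n,\varepsilon)\;\le\;4\sqrt n\,\exp\left((7+8\varepsilon)(\log n)^{3/4}\right).$$
*In particular, $c(n,\varepsilon)=n^{1/2+o(1)}$ for each fixed $\varepsilon>0$.*

### 5.1 The lower bound

In the following construction, every player belongs to many groups whose members could help each other. One group receives little from outsiders, but nobody can tell which.

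*Proof of the lower bound in Theorem 10.* By monotonicity, assume $\varepsilon\le1$. The claim is trivial for $n=3$. Otherwise, Bertrand's postulate gives a prime $q$ with $\sqrt n/2\le q\le\sqrt n$.

Identify $q^2$ players with the points of the affine plane over $\mathbb F_q$, and make the others isolated. Each line has $q$ points, each point lies on $q+1$ lines, and two distinct lines share at most one point. Write $x(\ell)=\sum_{j\in\ell}x_j$.

For a point $i$, let $B_i$ be the comprehensive hull of the convex hull of the indicator vectors of the lines through $i$. Every $x\in B_i$ satisfies
$$x(\ell)\le1\ \text{ if }i\notin\ell,\qquad\sum_{\ell\ni i}x(\ell)\le2q.\tag{6}$$
For a list $Z$ of lines that miss $i$, with repetitions allowed, define
$$F_i(Z)=\Big\{x\in B_i:\sum_{\ell\in Z}x(\ell)\le1/\varepsilon\Big\}.$$
This feasible set contains $e_i$. By (6), appending a line $\ell$ that misses $i$ changes it little:
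$$F_i(Z,\ell)\subseteq F_i(Z)\subseteq(1+\varepsilon)F_i(Z,\ell).$$

Let $s=\lfloor q/16\rfloor$. For each point $i$, draw a list $Z_i$ of $s$ uniformly random lines that miss $i$. Also draw a uniformly random line $\ell^*$. All draws are independent.

In the true game, point $i$ has the set $F_i(Z_i)$ if $i\in\ell^*$, and $F_i(Z_i,\ell^*)$ otherwise. Each player's model contains their own true set, and $F_j(Z_j)$ for every other point $j$. This is an $\varepsilon$-scenario. Fix a rule, and let $x_i$ be the action of $i$. There are two cases.

- With probability $1/q$, we have $i\in\ell^*$. Given this, $\ell^*$ is uniform among the lines through $i$ and independent of $i$'s model. By (6), the conditional expectation of $x_i(\ell^*)$ is at most $2$.
- Given $i\notin\ell^*$, the $s+1$ lines in $(Z_i,\ell^*)$ are independent and identically distributed, and independent of the other lists. The model of $i$ depends on them symmetrically. So the conditional expectation of $x_i(\ell^*)$ is at most $1/(\varepsilon(s+1))\le16/(\varepsilon q)$.

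Summing over points gives $\mathbb E[X(\ell^*)]\le2q+16q/\varepsilon\le18q/\varepsilon$. Fix a realization with $X(\ell^*)\le18q/\varepsilon$. Then
$$S=\{j\in\ell^*:X_j\le36/\varepsilon\}$$
has at least $q/2$ members.

Each $i\in S$ has an action that gives $1$ to every point of $\ell^*$, omitting only those on a line of $Z_i$. It omits at most $s$ points. So at most $4s\le|S|/2$ members of $S$ are omitted by more than $|S|/4$ of these actions. Let $P$ consist of the other members of $S$.

If the members of $P$ take these actions, each receives at least $|P|-|S|/4\ge q/8$. Under the rule, each receives at most $36/\varepsilon$. So the rule guarantees nothing below $\varepsilon q/288\ge\varepsilon\sqrt n/600$. ∎

### 5.2 The upper bound

Each player will spend half of their effort on a broadly useful action, which requires no knowledge of the others. The other half goes to individual recipients, in shares that respond slowly to errors. The next lemma provides the shares.

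**Lemma 11.** *Let $p\ge1$. To each positive $n\times n$ matrix $M$ whose entries differ by a factor of at most $n^3$, one can assign weights $w\in\mathbb R^n_{>0}$ and shares $b_{ij}>0$ with $\sum_jb_{ij}\le1$, such that:*

(i) *$\max_lM_{jl}w_l\le n^{7/p}\,w_j\sum_iM_{ij}b_{ij}$ for all $j$.*

(ii) *If two such matrices agree entrywise up to a factor $e^{2\varepsilon}$, their shares agree up to a factor $e^{8p^3\varepsilon}$.*

*Proof.* In Appendix A. ∎

*Proof of the upper bound in Theorem 10.* For a game $F$, put
$$a_{ij}=\max_{y\in F_i}y_j,\qquad U_j=\sum_ia_{ij}>0,\qquad M_{ij}=\frac{a_{ij}}{U_j}+\frac1{n^2}.$$
The entries of $M$ differ by a factor of at most $n^2+1\le n^3$. The matrices of $\varepsilon$-close games agree up to $e^{2\varepsilon}$. Take $w$ and $b$ from Lemma 11.

Let $J_i=\{j:a_{ij}>0\}$, and let $z_i$ maximize $\prod_{j\in J_i}y_j$ over $y\in F_i$. By convexity, $z_{ij}>0$ for $j\in J_i$. The first-order condition is
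$$\sum_{j\in J_i}\frac{y_j}{z_{ij}}\le|J_i|\le n\qquad\text{for all }y\in F_i.\tag{7}$$
In particular, $z_{ij}\ge a_{ij}/n$. Define the rule by
$$\varphi_i(F)=\tfrac12z_i+\tfrac12\sum_jb_{ij}a_{ij}e_j\in F_i.$$

Consider an $\varepsilon$-scenario. Let all symbols refer to the true game, and write $\kappa=e^{8p^3\varepsilon}$. Player $i$ computes $z_i$ and $a_{ij}$ correctly, and computes $b_{ij}$ up to a factor $\kappa$. So
$$2X_j\ge\sum_iz_{ij}+\kappa^{-1}\sum_ia_{ij}b_{ij}.$$
Since $\sum_iz_{ij}\ge U_j/n$, it follows that
$$U_j\sum_iM_{ij}b_{ij}\le\sum_ia_{ij}b_{ij}+\frac{U_j}n\le2\kappa X_j.$$
Put $v_j=w_j/U_j$. Lemma 11(i) now gives
$$\max_la_{jl}v_l\le2\kappa n^{7/p}v_jX_j.\tag{8}$$

Let a coalition $P$ choose actions $y_i\in F_i$. By (7), at most $\sqrt n$ coordinates of $y_i$ satisfy $y_{ij}>\sqrt n\,z_{ij}$. Hence
$$\sum_{j\in P}v_jy_{ij}\le\sqrt n\sum_{j\in P}v_jz_{ij}+\sqrt n\max_la_{il}v_l.$$
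Summing over $i\in P$ and using (8),
$$\sum_{j\in P}v_j\sum_{i\in P}y_{ij}\le\sqrt n\,\big(2+2\kappa n^{7/p}\big)\sum_{j\in P}v_jX_j.$$
So $X$ is $4\kappa n^{1/2+7/p}$-stable. Choose $p=(\log n)^{1/4}\ge1$. ∎

## 6 Discussion

### 6.1 Few causes

Many value systems may be mixtures of a few causes. Suppose that player $i$ produces a vector in a feasible set $Y_i\subseteq\mathbb R^d_{\ge0}$, where $\sum_iY_i$ contains a strictly positive vector. A total $z$ yields payoffs $Vz$, where $V$ is a nonnegative $n\times d$ matrix without zero rows. This defines a game in which $F_i$ is the comprehensive hull of $VY_i$.

**Corollary 12.** *Suppose that each player knows their own $Y_i$, and knows the other sets and each entry of $V$ up to a factor $e^\varepsilon$, where $\varepsilon>0$. Then some rule guarantees $\exp(4\sqrt{3d\varepsilon}+6d\varepsilon)$, for any number of players.*

*Proof.* Let $K=\{z\ge0:Vz\in K(F)\}$. This set is closed, convex and upward closed. By Theorem 9, $K(F)$ intersects $\sum_iF_i$, so $K$ intersects $\sum_iY_i$. Hence $(Y,K)$ is a target problem.

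A model $(Y',V')$ induces a game that is $2\varepsilon$-close to $F$. By Lemma 7(iii) and $V'\ge e^{-\varepsilon}V$, we have $e^{3\varepsilon}K\subseteq K'$. By symmetry, $e^{3\varepsilon}K'\subseteq K$. Apply Theorem 9 with error $3\varepsilon$ and $\delta=2\sqrt{3d\varepsilon}$. ∎

### 6.2 Errors that are independent of types

From here on, players may also misjudge their own sets. I assume that an action planned to deliver $x$ delivers at least $e^{-\varepsilon}x$.

Regard each player as a population of civilizations, whose contribution is the average of its members' contributions.

**Proposition 13.** *Let $F^\omega$ be finitely many models, each $\varepsilon$-close to $F$. Suppose that the share $\pi_\omega$ of civilizations holding model $\omega$ is the same in every population. Then there is a rule, independent of these models and shares, whose outcome is $e^{2\varepsilon}$-stable.*

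*Proof.* For each game $F'$, fix an action profile with sum in $K(F')$, which exists by Theorem 9. Let $X^\omega$ be this sum for $F^\omega$. The outcome is at least $e^{-\varepsilon}\sum_\omega\pi_\omega X^\omega$. By Lemma 7, each $e^\varepsilon X^\omega$ lies in $K(F)$, and so does their average. ∎

The dependence on $n$ thus requires errors that differ systematically between types.

### 6.3 Stability without a common prior

**Corollary 14.** *If all models are $\varepsilon$-close to the true game, with $\varepsilon>0$ and own sets possibly misjudged, some rule guarantees $\exp(4\sqrt{2n\varepsilon}+4n\varepsilon+2\varepsilon)$.*

*Proof.* Let $\hat F=(F_i^i)_{i\in N}$ collect the players' views of their own sets. The models form a $2\varepsilon$-scenario with true game $\hat F$. Apply the rule from Theorem 6 to the planned outcome. Passing from $\hat F$ to $F$ costs a factor $e^\varepsilon$, and so does passing from planned to delivered payoffs. ∎

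In Treutlein's Bayesian bargaining game, the feasible set of type $t$ is obtained by scaling its action set. The factor on coordinate $t'$ is an affine function of the posterior $p(t\mid t')$ with nonnegative coefficients.

Suppose that the action sets are known and nonnegative, and that the resulting sets, after taking comprehensive hulls, form a game. If each type estimates all posteriors up to a factor $e^\varepsilon$, Corollary 14 applies, with $n$ the number of types. The posteriors need not come from a common prior, and the bound does not depend on the number of civilizations.

## 7 Conclusion and future work

In additively separable games, cooperators can guarantee a nearly stable compromise exactly when their models agree to within $o(1/n)$. Drawing compromise weights at random achieves the optimal order of loss in that range. Several questions remain open.

- What is the price for $1/n\ll\varepsilon\ll1$? The expression $1+\sqrt{n\varepsilon}$ describes both regimes studied here, but my bounds do not match in between. The price is bounded for $\varepsilon=O(1/n)$ and unbounded when $\varepsilon\sqrt n\to\infty$ and $n\to\infty$. I do not know where the transition lies.
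- What is the best constant in Theorem 6? Can the factor $n^{o(1)}$ in Theorem 10 be removed?
- The lower bounds use feasible sets with many vertices. Does less accuracy suffice if every player has only a few actions?
- What can be guaranteed if players also disagree about the error bound, or about which value systems exist?

## A Proof of Lemma 11

For $w\in\mathbb R^n_{>0}$, define
$$g_i(w)=\Big(\sum_l(M_{il}w_l)^p\Big)^{1/p},\qquad T_j(w)=\left(\frac{g_j(w)}{\sum_iM_{ij}^p\,g_i(w)^{1-p}}\right)^{1/(p+1/p)}.$$
Use the complete metric $\max_j|\log(w_j/w_j')|$. Each $\log g_i$ is $1$-Lipschitz, so $T$ is a contraction with constant $p/(p+1/p)<1$. Let $w$ be its unique fixed point, and write $g_i=g_i(w)$. Define
$$\pi_{ij}=(M_{ij}w_j/g_i)^p,\qquad b_{ij}=n^{-1/p}\,\pi_{ij}^{1-1/p}.$$
Then $\sum_j\pi_{ij}=1$, and Hölder's inequality gives $\sum_jb_{ij}\le1$.

For (i), the fixed point equation reads
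$$\sum_ig_i\pi_{ij}=g_jw_j^{-1/p}.\tag{9}$$
Summing over $j$ gives $\sum_ig_i=\sum_jg_jw_j^{-1/p}$, so $\min_jw_j\le1$.

Since the entries of $M$ differ by a factor of at most $n^3$, the definition of $T$ gives $(w_j/w_l)^{p+1/p}\le n^3\cdot n^{3p}\le n^{6p}$. Hence $w_j\le n^6$ for all $j$. By (9),
$$w_j\sum_iM_{ij}b_{ij}=n^{-1/p}\sum_ig_i\pi_{ij}\ge n^{-7/p}g_j\ge n^{-7/p}\max_lM_{jl}w_l.$$

For (ii), let $w'$, $g'$ and $b'$ belong to the second matrix, and let $\Delta$ be the distance between $w$ and $w'$. Then $|\log(g_i'/g_i)|\le2\varepsilon+\Delta$. Comparing the two fixed point equations gives
$$(p+1/p)\Delta\le p(2\varepsilon+\Delta)+2p\varepsilon,$$
so $\Delta\le4p^2\varepsilon$. Since $b_{ij}=n^{-1/p}(M_{ij}w_j/g_i)^{p-1}$,
$$|\log(b_{ij}'/b_{ij})|\le2(p-1)(2\varepsilon+\Delta)\le4(p-1)(1+2p^2)\varepsilon\le8p^3\varepsilon.\qquad∎$$
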